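# A Short Convergence Proof for Information-Theoretic Safe Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe Bayesian optimization searches for the maximum of an unknown function using only evaluations that satisfy an unknown constraint. The main theorem of Bottero et al. (2024) states that their information-theoretic rule, ISE-BO, discovers the reachable safe set and learns the objective at its best point. Their proof divides the run into epochs and counts how often the safe set can grow. We give a proof that examines a single iteration, one at which little information is gained. It uses two short lemmas, does not need a finite domain, and removes from the bound a factor equal to the number of safe parameters. The original statement is false as printed. We prove it in corrected form and justify the corrections by counterexamples.

**Keywords:** Bayesian optimization, safe exploration, Gaussian processes, information gain

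## 1. Introduction

When a system is tuned by experiment, some experiments must never be run, and it is often unknown in advance which ones. A standard remedy is to model the constraint with a Gaussian process (GP) and to evaluate only where its lower confidence bound is nonnegative. Such an algorithm is safe whenever the confidence bounds are valid. What requires proof is that it does not stall before it has found everything that can be reached safely.

Bottero et al. (2022, 2024) select evaluations by the information they provide about safety (ISE), or about safety and the optimal value together (ISE-BO). Their convergence analysis proceeds in epochs. Within each epoch, either the safe set grows or the variance on it becomes small, and the first alternative can occur only as many times as there are safe parameters. The argument takes eleven lemmas.

**Our contribution.** We show that the growth of the safe set need not be tracked at all. Among the first $N$ iterations, one gains at most a fraction $1/N$ of the information capacity. At that iteration every acquisition value is small, so every parameter in the current safe set has small variance. By the definition of reachability, that safe set already contains every reachable parameter. This proves the convergence theorems for ISE and ISE-BO together, and Appendix A contains the whole argument.

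The printed theorems confuse a variance with a standard deviation and have some further defects, listed in Section 4.2. After these are corrected, our conclusions imply the original ones and hold earlier. We also treat growing confidence parameters, for which the original analysis offers only a numerical illustration.

### 1.1 Related work

The epoch argument goes back to SafeOpt (Sui et al., 2015) and its extension to several constraints (Berkenkamp et al., 2023). Bounding a sum of one-step gains by the information capacity is the technique of Srinivas et al. (2010). Prajapat et al. (2024, Theorem 1) apply it to a whole run of safe exploration, without epochs, for a rule that samples any safe point with a wide confidence interval. Their result is the closest precedent for our argument. Hübotter et al. (2024) prove convergence for a different information-based rule.

From Bottero et al. (2022) we take the bound on the posterior mean and the idea of bounding the acquisition from below by what a parameter reveals about its own safety. They also obtain the upper bound in (8), by differentiation, where we use Bernoulli's inequality. Lemma 5 appears in Bottero et al. (2024). We prove all of these facts afresh. Our part is to compare the acquisition directly with the one-step information gain, so that one chain of inequalities replaces their variance-decay and set-growth lemmas.

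A journal version of their paper has appeared (Bottero et al., 2026). We have not had access to its text, and all comparisons and counterexamples below refer to the arXiv version.

## 2. Problem Statement and Preliminaries

An objective $f$ and a constraint $s$ are defined on a domain $\mathcal X$. A parameter $x$ is safe if $s(x)\ge0$, and a safe seed $x_0$ is given. Iteration $n\ge1$ selects $x_n$ and observes both $f(x_n)$ and $s(x_n)$ with additive noise.

### 2.1 Probabilistic model

Write $h(x,f)=f(x)$ and $h(x,s)=s(x)$. The function $h$ has norm $B$ in the reproducing kernel Hilbert space of a kernel $k\le1$ on $\mathcal X\times\{f,s\}$. The model is a zero-mean GP with kernel $k$ and noise variance $\sigma_\nu^2>0$. For $i\in\{f,s\}$, its posterior mean and standard deviation after $n$ iterations are $\mu_n^i$ and $\sigma_n^i$. The variances are at most one and do not increase with $n$.

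Let $K_N$ be the $2N\times2N$ kernel matrix of the observations made at $x_1,\dots,x_N$. The information capacity after $N$ iterations is

$$\gamma_N=\sup_{x_1,\dots,x_N}\tfrac12\ln\det\big(I+\sigma_\nu^{-2}K_N\big),$$

with repetitions allowed. On a finite domain, $K_N$ has rank at most $2|\mathcal X|$ and trace at most $2N$, so $\gamma_N\le|\mathcal X|\ln(1+2N/\sigma_\nu^2)$.

### 2.2 Safe set

As in the original analysis, we fix a positive nondecreasing sequence $(\beta_n)$ for which the event

$$\mathcal E=\big\{|h(x,i)-\mu_n^i(x)|\le\beta_n\sigma_n^i(x)\ \text{ for all }x,\ i\text{ and }n\ge0\big\}$$

has probability at least $1-\delta$. If the successive noise terms, divided by $\sigma_\nu$, are conditionally $R$-sub-Gaussian, one such sequence is

$$\beta_n=B+R\sqrt{2\big(\gamma_n+\ln(e/\delta)\big)}\tag{1}$$

(Abbasi-Yadkori, 2013, Chapter 3; see also Chowdhury and Gopalan, 2017). The safe sets are

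$$S_0=\{x_0\},\qquad S_n=S_{n-1}\cup\{x:\mu_n^s(x)-\beta_n\sigma_n^s(x)\ge0\}.\tag{2}$$

On $\mathcal E$ they contain only safe parameters.

### 2.3 Largest reachable safe set and safe optimum

The following definitions are those of Bottero et al. (2024). A data set $\mathcal D$ is a finite sequence of evaluations. It determines a posterior and, through (2), a safe set $S_{\mathcal D}$. It is *well behaved* if the confidence intervals of each of its initial segments contain $s$ everywhere. For $\varepsilon>0$ and $A\subseteq\mathcal X$, put

$$R_\varepsilon(A)=\bigcap\big\{S_{\mathcal D}:\ \mathcal D\text{ is well behaved and }\beta_{|\mathcal D|}\sigma^s_{\mathcal D}\le\varepsilon\text{ on }A\big\}.\tag{3}$$

This operator is monotone and its values contain $x_0$, so the iterates $R_\varepsilon^j(\{x_0\})$ increase with $j$. Their union is the *largest reachable safe set* $S_\varepsilon(x_0)$. We write $x_\varepsilon^*$ for any maximizer of $f$ on this set.

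## 3. Safe Optimization Algorithm

### 3.1 Safe exploration

Let $c_1=1/(\pi\ln2)$ and $c_2=2c_1-1\approx-0.082$. Let $\rho$ be the posterior correlation of $s(x)$ and $s(z)$, and set

$$t=\frac{\rho^2\,\sigma_n^s(x)^2}{\sigma_\nu^2+\sigma_n^s(x)^2},\qquad a=1+c_2t,\qquad q=\sqrt{\frac{1-t}{a}},\qquad u=\exp\Big(-c_1\frac{\mu_n^s(z)^2}{\sigma_n^s(z)^2}\Big).$$

In this notation, the approximate information that an evaluation at $x$ gives about the safety of $z$, and the resulting acquisition function, are

$$\hat I_n(x,z)=\ln2\,\big(u-q\,u^{1/a}\big),\qquad\alpha_n^{\rm ISE}(x)=\sup_{z\in\mathcal X}\hat I_n(x,z).\tag{4}$$

We set $\hat I_n(x,z)=0$ if either variance vanishes.

### 3.2 Optimization

The original theorem uses a one-sample form of max-value entropy search (Wang and Jegelka, 2017). For a level $\phi$ above the posterior mean, it is

$$\hat\alpha_n^{\rm MES}(x)=\frac{\sigma_n^f(x)^2}{(\phi-\mu_n^f(x))^2}.$$

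Both algorithms choose $x_{n+1}\in\arg\max_{x\in S_n}\alpha_n(x)$, with ties broken arbitrarily. ISE uses $\alpha_n=\alpha_n^{\rm ISE}$, and ISE-BO uses $\alpha_n=\max\{\alpha_n^{\rm ISE},\hat\alpha_n^{\rm MES}\}$. The domain may be infinite, provided these maxima are attained.

## 4. Theoretical Results

### 4.1 Convergence results

For a horizon $N$, let $M=2\beta_N$. Any other bound on the posterior means that holds on $\mathcal E$ for $n<N$ may be used instead. Define the strictly increasing function

$$\eta(v)=\ln2\;e^{-c_1M^2/v}\left(1-\sqrt{\frac{\sigma_\nu^2}{\sigma_\nu^2+2c_1v}}\right),\qquad\eta(0)=0.$$

We begin with exploration alone.

**Theorem 1 (ISE).** *Let $\varepsilon>0$, and let $N_\varepsilon$ be the least $N\ge1$ such that*

$$\ln2\cdot\frac{\gamma_N}{N}\le\eta\Big(\frac{\varepsilon^2}{\beta_N^2}\Big).\tag{5}$$

*With probability at least $1-\delta$, ISE satisfies $S_n\supseteq S_\varepsilon(x_0)$ for all $n\ge N_\varepsilon$.*

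The main theorem adds control of the objective.

**Theorem 2 (ISE-BO).** *Suppose that, on $\mathcal E$, we have $\phi-\mu_n^f(x)\ge\Delta>0$ for all $n$ and all $x\in S_n$. Put*

$$b(v)=\min\Big\{\eta(v),\frac{v}{(\phi+M)^2}\Big\},\qquad C=\max\Big\{\ln2,\ \frac{2}{\Delta^2\ln(1+\sigma_\nu^{-2})}\Big\}.$$

*Let $\varepsilon>0$, and let $N_\varepsilon$ be the least $N\ge1$ such that*

$$C\,\frac{\gamma_N}{N}\le b\Big(\frac{\varepsilon^2}{\max\{1,\beta_N^2\}}\Big).\tag{6}$$

*With probability at least $1-\delta$, ISE-BO satisfies, for all $n\ge N_\varepsilon$,*

$$S_n\supseteq S_\varepsilon(x_0)\qquad\text{and}\qquad\sigma_n^f(x),\ \sigma_n^s(x)\le\varepsilon\quad\text{for all }x\in S_\varepsilon(x_0).$$

*In particular, $x_\varepsilon^*\in S_n$ and $\sigma_n^f(x_\varepsilon^*)\le\varepsilon$.*

If $\beta_n\le\beta$ and $\phi>2\beta$, the gap hypothesis holds automatically with $\Delta=\phi-2\beta$. This is the case to which the original constant refers.

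Both theorems apply whenever their defining inequality has a solution. The next result supplies a finite $N_\varepsilon$ for every $\varepsilon$.

**Proposition 3.** *Let $\mathcal X$ be finite.*

*(a) If $(\beta_n)$ is bounded, then (5) and (6) have solutions for every $\varepsilon>0$.*

*Now let $\beta_n$ be given by (1) with $R>0$, and suppose that the kernel matrix of $\mathcal X\times\{f,s\}$ has least eigenvalue $\lambda>0$.*

*(b) Theorem 2 also holds with $b(v)=\lambda v/(\phi+M)^2$. With this choice, (6) has a solution for every $\varepsilon>0$, and $N_\varepsilon=O(\varepsilon^{-2}\ln^3(1/\varepsilon))$ as $\varepsilon\to0$.*

*(c) The conclusion of Theorem 1 holds with $N_\varepsilon=\min\{N\ge1:\beta_N>4B/\lambda\}$, which is finite.*

### 4.2 Relation to the printed statements

Let $N_S\ge1$ be the number of safe parameters. Bottero et al. (2024) assume a finite domain. They assert discovery from iteration $N_SN_\varepsilon$ on, and $\sigma_n(x_\varepsilon^*)\le\varepsilon$ from iteration $(N_S+1)N_\varepsilon$ on. We obtain both from iteration $N_\varepsilon$ on. Our constant $\ln2$ in (5) is also smaller than their $\ln2/(\sigma_\nu^2\ln(1+\sigma_\nu^{-2}))$.

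Their statements need four corrections. The examples are in Appendix C.

1. They evaluate $\eta$ and $b$ at $\varepsilon/\beta_N$. These functions take a variance as argument, so the value must be $\varepsilon^2/\beta_N^2$. Without the square, both theorems are false (Example 1). The maximum with $1$ in (6) only converts $\beta_N\sigma\le\varepsilon$ into $\sigma\le\varepsilon$.
2. For ISE-BO they print $b(v)=\min\{\eta(v),v/\phi\}$ and $C=\max\{\ln2/\sigma_\nu^2,\,1/(\phi-2\beta)\}$. These omit the square in the denominator of $\hat\alpha^{\rm MES}$ and the logarithmic factor of their own variance lemma. Each expression makes the theorem false (Example 2).
3. They assume only $\phi>\mu_n^f$, although their proof uses a positive gap. Without a gap the theorem is false (Example 3).
4. They assert that some $N_\varepsilon$ exists for every kernel. With unbounded $\beta_n$ and a singular kernel, this can fail for both algorithms (Example 4). Proposition 3 covers bounded $\beta_n$, and it covers (1) with a nonsingular kernel.

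## 5. Discussion and Limitations

Like the original result, Theorem 2 concerns $\hat\alpha^{\rm MES}$ and not the exact max-value information. Bounds obtained through $\eta$ are exponential in $1/\varepsilon^2$, and (5) and (6) may have no solution when $\beta_n$ grows. Proposition 3(b) avoids $\eta$ altogether, at the price of a dependence on $\lambda$.

The proof of Proposition 3(c) works for every rule that samples inside $S_n$. It therefore shows that $S_\varepsilon(x_0)$ is a weak benchmark when $\beta_n$ grows and the kernel is nonsingular.

Example 1 uses a small value of $\beta$. We do not decide whether the printed formula for ISE becomes valid under an additional assumption such as $\beta\ge1$.

## 6. Conclusions

The acquisition functions of ISE and ISE-BO are bounded above by a multiple of the one-step information gain, and below by an increasing function of the variance. One iteration with a small gain therefore certifies the whole reachable safe set, however often the safe set has grown before it.

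## References

Y. Abbasi-Yadkori. *Online Learning for Linearly Parametrized Control Problems.* PhD thesis, University of Alberta, 2013.

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

F. Berkenkamp, A. Krause, and A. P. Schoellig. Bayesian optimization with safety constraints: safe and automatic parameter tuning in robotics. *Machine Learning*, 112, 2023.

A. G. Bottero, C. E. Luis, J. Vinogradska, F. Berkenkamp, and J. Peters. Information-theoretic safe exploration with Gaussian processes. *NeurIPS*, 2022.

A. G. Bottero, C. E. Luis, J. Vinogradska, F. Berkenkamp, and J. Peters. Information-theoretic safe Bayesian optimization. arXiv:2402.15347, 2024. Journal version: *JMLR*, 27(145):1–42, 2026.

S. R. Chowdhury and A. Gopalan. On kernelized multi-armed bandits. *ICML*, 2017.

J. Hübotter, B. Sukhija, L. Treven, Y. As, and A. Krause. Transductive active learning: theory and applications. *NeurIPS*, 2024.

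M. Prajapat, J. Köhler, M. Turchetta, A. Krause, and M. N. Zeilinger. Safe guaranteed exploration for non-linear systems. arXiv:2402.06562, 2024.

N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*, 2010.

Y. Sui, A. Gotovos, J. Burdick, and A. Krause. Safe exploration for optimization with Gaussian processes. *ICML*, 2015.

Z. Wang and S. Jegelka. Max-value entropy search for efficient Bayesian optimization. *ICML*, 2017.

## Appendix A. Proofs

Write $\ell(v)=\frac12\ln(1+v/\sigma_\nu^2)$ for the information gained by observing a quantity of variance $v$.

**Lemma 4.** *If $v=\sigma_n^s(x)^2$ and $|\mu_n^s(x)|\le M$, then*

$$\eta(v)\le\alpha_n^{\rm ISE}(x)\le\ln2\cdot\ell(v).\tag{7}$$

*Proof.* We may assume $v>0$. Since $-\frac13<c_2<0$, Bernoulli's inequality gives $1-t\le1+3c_2t\le a^3$. Hence $q\le a\le1$. Bernoulli's inequality also gives $1-u^{1/a}\le(1-u)/a$, so $q(1-u^{1/a})\le1-u$. Together with $u^{1/a}\le u$, this yields

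$$u(1-q)\le u-q\,u^{1/a}\le1-q.\tag{8}$$

For every $z$ we have $q^2\ge1-t\ge\sigma_\nu^2/(\sigma_\nu^2+v)$, so $1-q\le-\ln q\le\ell(v)$. This is the upper bound. For $z=x$ we have $q^2=\sigma_\nu^2/(\sigma_\nu^2+2c_1v)$ and $u\ge e^{-c_1M^2/v}$. This is the lower bound. ∎

**Lemma 5.** *If $\mathcal D$ is well behaved and $\beta_{|\mathcal D|}\sigma_{\mathcal D}^s\le\varepsilon$ on $S_{\mathcal D}$, then $S_\varepsilon(x_0)\subseteq S_{\mathcal D}$.*

*Proof.* For every $A\subseteq S_{\mathcal D}$, the set $S_{\mathcal D}$ is one of those intersected in (3), so $R_\varepsilon(A)\subseteq S_{\mathcal D}$. Iterate, starting from $A=\{x_0\}$. ∎

**Proof of Theorems 1 and 2.** Work on $\mathcal E$ and put $N=N_\varepsilon$. For Theorem 1, take $b=\eta$ and $C=\ln2$, and let $i$ range over $\{s\}$. For Theorem 2, let $i$ range over $\{f,s\}$. In both cases the hypothesis reads $C\gamma_N/N\le b(v_*)$, where $v_*$ is the argument on the right of (5) or (6).

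*Bounds on the acquisition.* The event $\mathcal E$ gives $|h|\le\beta_0$, and hence $|\mu_n^i|\le\beta_0+\beta_n\le M$ for $n<N$. For Theorem 2, let $x\in S_n$ and $v=\sigma_n^f(x)^2\le1$. Concavity gives $v\,\ell(1)\le\ell(v)$, so

$$\frac{v}{(\phi+M)^2}\le\hat\alpha_n^{\rm MES}(x)\le\frac v{\Delta^2}\le C\,\ell(v).$$

With Lemma 4, we obtain in both cases, for $n<N$ and $x\in S_n$,

$$\max_i\,b\big(\sigma_n^i(x)^2\big)\le\alpha_n(x)\le C\max_i\,\ell\big(\sigma_n^i(x)^2\big).\tag{9}$$

*An iteration with small gain.* Let $\Sigma_n$ be the posterior covariance of $(f(x_{n+1}),s(x_{n+1}))$ after $n$ iterations, and let $g_n=\frac12\ln\det(I+\sigma_\nu^{-2}\Sigma_n)$. A positive semidefinite $2\times2$ matrix $A$ satisfies $\det(I+A)\ge1+\operatorname{tr}A$, so $g_n\ge\ell(\sigma_n^i(x_{n+1})^2)$ for each $i$. Taking successive Schur complements gives

$$\sum_{n=0}^{N-1}g_n=\tfrac12\ln\det\big(I+\sigma_\nu^{-2}K_N\big)\le\gamma_N.$$

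Choose $m<N$ with $g_m\le\gamma_N/N$. For every $x\in S_m$ and every $i$, (9) and the selection rule give

$$b\big(\sigma_m^i(x)^2\big)\le\alpha_m(x)\le\alpha_m(x_{m+1})\le Cg_m\le C\frac{\gamma_N}N\le b(v_*).$$

Since $b$ is strictly increasing, $\sigma_m^i(x)^2\le v_*$ throughout $S_m$.

*Conclusion.* The first $m$ evaluations form a well-behaved data set, and $\beta_m\sigma_m^s\le\beta_N\sqrt{v_*}\le\varepsilon$ on its safe set $S_m$. Lemma 5 gives $S_\varepsilon(x_0)\subseteq S_m$. Safe sets do not shrink and variances do not increase, so this inclusion and the variance bound persist for all $n\ge m$. In Theorem 2 we have $v_*\le\varepsilon^2$, which gives the remaining claim. ∎

## Appendix B. Existence of $N_\varepsilon$

**Proof of Proposition 3.** (a) The right sides of (5) and (6) are bounded below by positive constants, while $\gamma_N/N\to0$.

For (b) and (c), regard $h$ and $\mu_n$ as vectors indexed by $\mathcal X\times\{f,s\}$. Let $K$ be the kernel matrix of this set, so that $0<\lambda\le1$. The posterior covariance is $V_n^{-1}$, where $V_n=K^{-1}+\sigma_\nu^{-2}D_n$ and the diagonal matrix $D_n$ counts the observations.

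(b) Suppose $x$ has been evaluated $j$ times. From $K^{-1}\preceq\lambda^{-1}I$ we get $\sigma_n^f(x)^2\ge\lambda/(1+j/\sigma_\nu^2)$. Keeping only the $j$ observations of $s(x)$ shows that $\sigma_n^s(x)^2\le1/(1+j/\sigma_\nu^2)$. Hence

$$\hat\alpha_n^{\rm MES}(x)\ge\frac{\lambda\,\sigma_n^i(x)^2}{(\phi+M)^2}\qquad\text{for both }i.$$

Thus (9) holds with the new $b$, and the rest of the proof is unchanged. As $\gamma_N$ and $\beta_N^2$ are $O(\ln N)$, condition (6) holds once $N/\ln^3N$ exceeds a constant multiple of $\varepsilon^{-2}$.

(c) We have $\gamma_n\to\infty$ and hence $\beta_n\to\infty$, so $N=N_\varepsilon$ is finite. We use the confidence ellipsoid of Abbasi-Yadkori et al. (2011, Theorem 2). Under the noise assumption of (1), it states that with probability at least $1-\delta$,

$$\|\mu_n-h\|_{V_n}\le\beta_n\quad\text{for all }n,\qquad\text{where }\|y\|_V^2=y^\top Vy.\tag{10}$$

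Assume (10). Extend the first $N$ evaluations by noise-free evaluations that cycle through $S_N$, until $\beta_n\sigma_n^s\le\varepsilon$ on $S_N$. This happens eventually, because the variances there are $O(1/n)$. During the extension, $V_n$ increases and $\xi=V_n(\mu_n-h)$ does not change. So (10) persists, and the extended data set is well behaved by Cauchy–Schwarz. By Lemma 5, it suffices to show that its safe set is still $S_N$.

Fix a stage $n\ge N$ and drop that index. Let $z\notin S_N$, let $\zeta=(z,s)$, and let $\sigma=\sigma^s(z)$. Since $z$ has never been evaluated,

$$V_{\zeta\zeta}=(K^{-1})_{\zeta\zeta}\in[1,1/\lambda],\qquad|\xi_\zeta|=|(K^{-1}h)_\zeta|\le B\sqrt{V_{\zeta\zeta}}.$$

The vector $y=V^{-1}e_\zeta-e_\zeta/V_{\zeta\zeta}$ satisfies $\|y\|_V^2=\sigma^2-1/V_{\zeta\zeta}\le\sigma^2-\lambda$. Therefore

$$\mu_\zeta=h_\zeta+\frac{\xi_\zeta}{V_{\zeta\zeta}}+y^\top V(\mu-h)\le2B+\beta\sqrt{\sigma^2-\lambda}\le2B+\beta\sigma-\frac{\beta\lambda}2<\beta\sigma.$$

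So $z$ never enters the safe set. ∎

## Appendix C. Counterexamples to the Printed Statements

Each example assigns a unit vector $\psi(x,i)$ to each pair $(x,i)$, and sets $k=\langle\psi,\psi\rangle$, $h=\langle\theta,\psi\rangle$ and $B=\|\theta\|$. The observations are noise-free. Unless stated otherwise, $\sigma_\nu=1$ and we use (1) with $R=0$, so that $\beta_n=B$.

The event $\mathcal E$ always holds. Indeed, with $W=I+\sigma_\nu^{-2}\sum\psi\psi^\top$ summed over the observations, $|h-\mu|=|\theta^\top W^{-1}\psi|\le B\sigma$. When $\sigma_\nu=1$ and only coordinate vectors have been observed, the coordinates stay independent. A coordinate $\theta_r$ observed $j$ times then has posterior mean $\theta_rj/(j+1)$ and variance $1/(j+1)$.

We use the following fact to verify reachability.

> If $s(z)\ge2\varepsilon$ and $\sigma_{\mathcal D}^s(z)\le\sigma_{\mathcal D}^s(x_0)$ for every data set $\mathcal D$, then $z\in S_\varepsilon(x_0)$.

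To see this, take any $\mathcal D$ that enters $R_\varepsilon(\{x_0\})$. It is nonempty, since otherwise $s(z)\le\beta_0\sigma_0^s(z)\le\varepsilon$. Its lower confidence bound at $z$ is at least $s(z)-2\varepsilon\ge0$, so $z\in S_{\mathcal D}$.

In every example containing a parameter $z$, this fact applies and $z$ is the unique safe optimum.

**Example 1 (variance and standard deviation).** Let $\mathcal X=\{x_0,z\}$, with

$$\psi(x_0,s)=\psi(z,s)=e_1,\qquad\psi(x_0,f)=e_2,\qquad\psi(z,f)=e_3.$$

For small $B$, take $\varepsilon=B^2$, $\phi=1$ and $\theta=(2B^2,0,\sqrt{B^2-4B^4})$.

Until $z$ is certified, only $x_0$ is evaluated, so $\mu_n^s(z)\le2B^2$ and $\beta_n\sigma_n^s(z)=B/\sqrt{n+1}$. Thus $z\notin S_n$ while $n+1<1/(4B^2)$.

The printed conditions evaluate $\eta$ or $b$ at $\varepsilon/\beta=B$. Both values are of order $B$, and both printed constants are bounded. They therefore give $N_SN_\varepsilon=O(B^{-1}\ln(1/B))$, and both printed theorems fail for small $B$.

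**Example 2 (the printed $b$ and $C$).** For $b$, let $\mathcal X=\{x_0,z\}$, $\theta=(0,1,2)$ and $\varepsilon=\frac12$, with

$$\psi(x_0,s)=e_1,\qquad\psi(x_0,f)=\psi(z,s)=e_2,\qquad\psi(z,f)=e_3.$$

Every evaluation observes $e_2$, so the reachability fact applies. Break ties in favor of $x_0$.

While only $x_0$ has been evaluated, the two constraint values are uncorrelated and have equal variance, and $\mu_n^s(x_0)=0$. By (8), $\alpha_n^{\rm ISE}(x_0)\ge\alpha_n^{\rm ISE}(z)$, and the left side is of order $1/(n+1)$. Also $\hat\alpha_n^{\rm MES}(z)=\phi^{-2}$. So $\sigma_n^f(z)=1$ for a number of iterations of order $\phi^2$. The term $v/\phi$ would give $N_\varepsilon=O(\phi\ln\phi)$, which is false for large $\phi$.

For $C$, let $\mathcal X=\{x_0\}$, $\psi(x_0,s)=e_1$, $\psi(x_0,f)=e_2$, $\theta=(1,0)$ and $\varepsilon=\frac12$. Let $\sigma_\nu\to\infty$. Then $\gamma_1\le\sigma_\nu^{-2}$, the printed $C$ tends to $1/(\phi-2)$, and $\sigma_\nu^2b(v)$ tends to a positive limit independent of $\phi$, for either version of $b$. For a large fixed $\phi$, this gives $N_\varepsilon=1$. The theorem would then assert $\sigma_2^f(x_0)\le\frac12$, whereas $\sigma_2^f(x_0)\to1$.

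**Example 3 (no gap).** Use the vectors of Example 1, with $\theta=(1,1,2)$, $\phi=1$ and $\varepsilon=\frac12$. While only $x_0$ has been evaluated, we have $\mu_n^f(x_0)=n/(n+1)<\phi$ and $\mu_n^f(z)=0$. Moreover,

$$\hat\alpha_n^{\rm MES}(x_0)=n+1,\qquad\hat\alpha_n^{\rm MES}(z)=1,\qquad\alpha_n^{\rm ISE}<1.$$

So ISE-BO evaluates $x_0$ forever. The hypothesis $\phi>\mu_n^f$ holds at all times, yet $\sigma_n^f(z)=1$ for every $n$.

**Example 4 (unbounded $\beta_n$).** Use (1) with $R=3$, and let $\varepsilon=\frac12$. For large $L$, take $\theta=(1,L,0)$, so that $B=\sqrt{1+L^2}$. On $\mathcal X=\{x_0,z,p,w\}$, put

$$\psi(x_0,s)=\psi(z,s)=e_1,\qquad\psi(p,s)=e_2,\qquad\psi(w,s)=(e_2+Le_3)/B,$$

$$\psi(z,f)=\theta/B,\qquad\psi(x,f)=e_2\quad\text{for }x\ne z.$$

Take $\phi=L+1$ and break ties in favor of $p$. We show by induction that neither algorithm ever certifies $z$ or $w$. Suppose that the first $n\ge1$ evaluations were at $x_0$ or $p$, with $m_n$ of them at $x_0$. The second coordinate has then been observed $j\in[n,2n]$ times.

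At $w$ we have $0\le\mu_n^s/\sigma_n^s\le1<\beta_n$, so $w\notin S_n$. At $p$ this ratio is $Lj/\sqrt{j+1}$. For $n=2$ it is at least $2L/\sqrt3$, which exceeds $\beta_2=L+O(1)$. Hence $p\in S_n$ for $n\ge2$.

The covariance of $s(p)$ and $s(w)$ is $1/(B(j+1))$, so this pair has $t\ge1/(18B^2n^2)$ and $u\ge e^{-c_1}$. Since $1-q\ge(1-q^2)/2\ge c_1t$, inequality (8) gives

$$\alpha_n^{\rm ISE}(p)\ge\frac{\ln2\cdot c_1e^{-c_1}}{18B^2n^2}\ge\frac{\ln2}{(8Bn)^2}.$$

Only $s(x_0)$ and $s(z)$ are correlated with $s(x_0)$, so (4) gives $\alpha_n^{\rm ISE}(x_0)\le\ln2\cdot e^{-c_1(m_n-1)}$. The MES values at $x_0$ and $p$ are equal. Thus, for $n\ge2$, either algorithm selects $x_0$ only if $c_1(m_n-1)\le2\ln(8Bn)$. It follows that $m_n\le2+5\ln(8Bn)$.

Finally, $\gamma_n\ge\frac12\ln(1+n)$. For large $L$ and every $n\ge1$, we therefore have

$$\frac{\mu_n^s(z)^2}{\sigma_n^s(z)^2}\le m_n\le2+5\ln(8Bn)<B^2+9\ln(1+n)\le\beta_n^2.$$

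So $z\notin S_n$, which completes the induction. The gap hypothesis holds with $\Delta=1$, and $z=x_\varepsilon^*\in S_\varepsilon(x_0)$. Hence no choice of $N_\varepsilon$ makes either conclusion true.
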